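\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\id}{id}
\begin{document}
\title{\bf NODE TYPES NEEDED TO CONTROL DIRECTED NETWORKS OF BOUNDED DEGREE WITH FIXED WEIGHTS AND MULTICHANNEL COUPLING}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We estimate the number of distinct node dynamics needed to make a directed network of linear time invariant systems controllable when its weights and driver nodes are fixed. The network has $N$ nodes of fixed dimension, all reachable from the drivers, and its degrees are at most a fixed number $\Delta$. The estimates involve an invariant $\theta$, defined by the stems and cycles needed to enter the strongly connected sets of each size. If the inner coupling matrix has rank at least $3\Delta+4$ and the input matrix is non-zero, then for each $\varepsilon>0$ at most $\theta^{1+\varepsilon}(\log N)^{O(1)}$ generic node types suffice, with one placement valid for all weights. If the weights take a bounded number of values, at least $\theta/(\log N)^{O(1)}$ types are necessary. Under both hypotheses the order is exactly $\theta$ when the strong components have bounded size or $\theta$ is at least a fixed positive power of $N$. For connected Eulerian digraphs and coupling of rank greater than $\Delta(\Delta+1)$, one driver and a number of types independent of $N$ suffice.
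\end{abstract}

\section{Introduction}

Controllability in the sense of Kalman \cite{kalman} depends on the numerical entries of a system. Lin's structural controllability \cite{lin} treats the non-zero entries as independent parameters and gives a condition on a graph, from which Liu et al.\ \cite{liu} computed the number of inputs required by a large network. Engineered networks seldom have independent parameters. Their links are often identical, and their nodes are copies of a few kinds of device. Such repetition can destroy controllability, for instance through symmetry \cite{rahmani}, and heterogeneous nodes can restore it. It is then natural to ask how many kinds of node a given network requires.

Wang et al.\ \cite{wang} and Hao et al.\ \cite{hao} gave exact controllability tests for networks of identical higher dimensional nodes. Non-identical nodes were treated by Xiang et al.\ \cite{xiang13,xiang20}. Ajayakumar and George \cite{ag}, whose model we use, extended the test of Hao et al.\ to heterogeneous networks in which a Jordan transformation of the topology commutes with the block diagonal matrix of node dynamics. That hypothesis depends on which nodes are identical; for a diagonalizable topology it forces linked nodes to be identical. Cowan et al.\ \cite{cowan} showed that one input suffices when the weights are free and every node has its own generic dynamics. Zhao et al.\ \cite{zhao} studied a few types of node with free weights, and observed that the fraction of drivers falls as the number of types grows. Peruzzo et al.\ \cite{peruzzo} obtained structural controllability by raising the order of some nodes. For a fixed connected undirected graph, a theorem of Lindblad and Guerrero \cite{lindblad} gives controllability from any node with $N$ generic scalar types.

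In this paper the topology is directed and its weights are fixed. We bound the least number of node types from both sides in terms of a combinatorial invariant $\theta$. The lower bound is for weights taken from a finite set. The upper bound holds for all weights, provided the input matrix is non-zero and the inner coupling has rank at least $3\Delta+4$, where $\Delta$ bounds the degrees. For fixed degree, node dimension and number of weight values, the bounds differ by a factor $\theta^{\varepsilon}$ and a power of $\log N$. We are not aware of an earlier estimate of this kind for directed networks with fixed weights. It has no counterpart in structural controllability: for every $s\ge2$ there are structurally controllable digraphs which, with unit weights, need a number of types of order $N^{1/s}$. Section 2 collects standard tools, and Section 3 defines the model and the invariant. Section 4 contains the general theorem, followed by sharper results for acyclic and balanced topologies. Section 5 lists what remains open.

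\section{Preliminaries}

Polynomials have complex coefficients. A \emph{maximal minor} of a matrix is a minor that uses all its rows. The \emph{support} of a matrix is the bipartite graph joining row $i$ to column $j$ when the $(i,j)$ entry is non-zero. The following facts are classical.

\begin{lemma}[\cite{hautus}]\label{pbh}
A pair $(F,G)$ is controllable if and only if $[\,\mu I-F\ \ G\,]$ has full row rank for all $\mu\in\mathbb C$.
\end{lemma}

\begin{lemma}[see \cite{schrijver}]\label{bip}
\begin{enumerate}
\item The edges of a bipartite multigraph of maximum degree at most $\nu$ can be partitioned into $\nu$ matchings.
\item Every bipartite multigraph has the same degrees as a multigraph whose underlying simple graph is a forest contained in that of the original.
\item If the support of a matrix is a forest with a matching covering all rows, then the matrix has full row rank.
\end{enumerate}
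\end{lemma}
\begin{proof}
Part 1 is K\"onig's theorem. For part 2, alternately raise and lower the multiplicities along a cycle until one vanishes, and repeat. For part 3, a forest has at most one perfect matching, so the minor on the matched columns has exactly one non-zero term.
\end{proof}

\begin{lemma}[Frobenius, see \cite{brualdi}]\label{frob}
Consider a square matrix whose non-zero entries are at all diagonal positions and at the arcs of a strongly connected digraph. Suppose that these entries are non-zero multiples of distinct indeterminates. Then the determinant is irreducible and all cofactors are non-zero.
\end{lemma}
\begin{proof}
Every indeterminate occurs in the determinant, since every arc lies on a cycle. The determinant is a linear form in each row and in each column. Hence in a factorization the indeterminates of any one row or column belong to the same factor. The support is connected, so one factor is constant. A directed path, completed by diagonal entries, gives a term of any prescribed cofactor, and distinct terms cannot cancel.
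\end{proof}

\begin{lemma}\label{semi}
Let $Z_1,\ldots,Z_k$ be matrices of indeterminates with $n$ rows. Let $p\ne0$ be a polynomial that is multiplied by a power of $\det S$ whenever one $Z_\alpha$ is replaced by $SZ_\alpha$. For each divisor $f$ of $p$ there are integers $e_\alpha(f)\ge0$ such that $f$ is homogeneous of degree $e_\alpha(f)$ in every row of $Z_\alpha$. In particular, $e_\alpha(f)=0$ exactly when $f$ does not involve $Z_\alpha$.
\end{lemma}
\begin{proof}
The group $GL_n(\mathbb C)$, acting on $Z_\alpha$, permutes the irreducible factors of $p$ up to scalars. Since it is connected, it fixes each of them up to a scalar. That scalar is a polynomial character, hence a power of $\det S$. Now take $S$ diagonal.
\end{proof}

\section{Model formulation}

As in \cite{ag}, the nodes $i\in V=\{1,\ldots,N\}$ obey
\begin{equation}\label{sys}
\dot x_i=A_ix_i+\sum_{j=1}^N c_{ij}Hx_j+d_iBu_i ,
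\end{equation}
where $A_i,H\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $c_{ij}\in\mathbb R$ and $d_i\in\{0,1\}$. With $C=[c_{ij}]$ and $D=\mathrm{diag}\{d_1,\ldots,d_N\}$, the state and input matrices are
\[
F=\mathrm{blockdiag}\{A_1,\ldots,A_N\}+C\otimes H,\qquad G=D\otimes B .
\]

The digraph $\mathcal G$ of $C$ has an arc $j\to i$ when $j\ne i$ and $c_{ij}\ne0$. The diagonal of $C$ is arbitrary. All in-degrees and out-degrees are at most $\Delta$, and $\mathcal N[i]$ denotes the set consisting of $i$ and its in-neighbours. Let $R=\{i:d_i=1\}$ be the set of drivers and let $W=V\setminus R$. We assume that $W\neq\emptyset$ and that every node is reachable from $R$, which is necessary for controllability.

A \emph{type map} is a map $\tau:V\to\{1,\ldots,k\}$. A \emph{library} is a list $A^{(1)},\ldots,A^{(k)}$ of real $n\times n$ matrices. Together they define \eqref{sys} by $A_i=A^{(\tau(i))}$. We write $\kappa=\kappa(C,D,H,B)$ for the least $k$ such that some type map and library make \eqref{sys} controllable.

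A \emph{cluster} is a non-empty subset of $W$ that induces a strongly connected digraph. Single nodes of $W$ are clusters, and clusters need not be maximal. A \emph{route} is an injective map $\pi:W\to V$ with $\pi(i)\in\mathcal N[i]$ for all $i$. Its arcs $\pi(i)\to i$, for $\pi(i)\ne i$, form disjoint cycles and paths starting at drivers. These are the cycles and stems of Lin \cite{lin}. A route \emph{enters} a cluster $Q$ if $\pi(i)\notin Q$ for some $i\in Q$.

Let $\nu_s$ be the least number of routes that together enter every cluster of at most $s$ nodes. A shortest path from $R$ to a node enters all clusters containing that node, so $\nu_s\le N$. Define
\begin{equation}\label{theta}
\theta=\max\Big\{2,\ \max_{s\ge1}\nu_s^{1/s}\Big\},\qquad
L=\min\Big\{\lceil\log_\theta N\rceil,\ \max_{Q\text{ a cluster}}|Q|\Big\}.
\end{equation}
Both numbers depend only on $\mathcal G$ and $R$, and $1\le L\le\lceil\log_2N\rceil$. The exponent $1/s$ reflects the $k^s$ ways of assigning $k$ types to a cluster of $s$ nodes.

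\section{Main Results}

\subsection{Controllability in a General Network Topology}

We first express generic controllability as the absence of a common factor. Fix a type map $\tau$ and a non-zero column $b$ of $B$. For each type $\alpha$ let $X_\alpha,Y_\alpha$ be $n\times n$ matrices of indeterminates. Let $\mathcal P(X,Y)$ be the coefficient matrix of the expressions
\begin{equation}\label{P}
X_{\tau(i)}x_i-Y_{\tau(i)}\Big(\sum_j c_{ij}Hx_j+d_i\,b\,u_i\Big),\qquad i\in V,
\end{equation}
in the unknowns $x_j\in\mathbb C^n$ $(j\in V)$ and $u_i\in\mathbb C$ $(i\in R)$. For $Q\subseteq V$, let $P_Q$ be the minor on the block rows of $Q$ and the columns $x_j$, $j\in Q$. It equals $1$ when all $X_\alpha=I$ and all $Y_\alpha=0$. Lemma \ref{semi} applies to its divisors, with $Z_\alpha=[X_\alpha\ Y_\alpha]$.

An \emph{obstruction} is an irreducible polynomial dividing all maximal minors of $\mathcal P$.

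\begin{lemma}\label{generic}
If there is no obstruction, then \eqref{sys} is controllable for almost every library.
\end{lemma}
\begin{proof}
Let $\mathcal Z$ be the set of $X=(X_\alpha)$ at which $\mathcal P(X,I)$ does not have full row rank. Suppose $\mathcal Z$ contains a hypersurface. Take $X$ on it and all $Y_\alpha$ invertible. The resulting points $(Y_\alpha X_\alpha,Y_\alpha)_\alpha$ form a set of codimension one on which all maximal minors vanish, and this gives an obstruction. Hence $\dim\mathcal Z\le kn^2-2$.

If a complex library is uncontrollable, then $(\mu I-A^{(\alpha)})_\alpha\in\mathcal Z$ for some $\mu$, by Lemma \ref{pbh}. Such libraries lie in a polynomial image of $\mathbb C\times\mathcal Z$, of dimension less than $kn^2$. So some maximal minor of the Kalman matrix is a non-zero polynomial in the library. Its real zeros have measure zero.
\end{proof}

To exclude obstructions we substitute special values for $X$ and $Y$. Colour the nodes with $(\Delta+1)^2$ colours so that the nodes of each $\mathcal N[i]$ have distinct colours. Greedy colouring achieves this, since a node conflicts with at most $\Delta(\Delta+1)$ others. Number the in-neighbours of $i$ by $1,2,\ldots$ in order of colour, and give $i$ the number $0$. This number $\sigma_i(j)$ is the \emph{slot} of $j$ at $i$.

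The \emph{basic label} of $i$ consists of $d_i$, the colour of $i$, and the set of colours of its in-neighbours. There are at most $2(\Delta+1)^{2\Delta+2}$ basic labels. In every type map constructed below, the type determines the basic label.

Put $\hat c_{ii}=1$, and $\hat c_{ij}=c_{ij}$ for $j\ne i$. A \emph{pattern with $t$ channels} gives each node $i$ scalar unknowns $\xi_i^1,\ldots,\xi_i^t$ and a list of $t$ linear forms, each of the shape
\begin{equation}\label{form}
\sum_{j\in\mathcal N[i]}\hat c_{ij}\sum_{a=1}^t w_{\sigma_i(j),a}\,\xi_j^a+d_i\,w_*\,u_i .
\end{equation}
The coefficients $w$ may be numbers or indeterminates. They depend only on the type of $i$ and the place of the form in the list. Let $M$ be the coefficient matrix of these $tN$ forms. The next lemma uses the zero-forcing idea of multi-antenna communication: neighbours that send in independent directions can be heard separately.

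\begin{lemma}\label{pattern}
Suppose that $\rank H>t(\Delta+1)$. For every pattern with $t$ channels there is a substitution for $(X,Y)$, written $f\mapsto\bar f$, with the following properties.
\begin{enumerate}
\item If $f$ is an obstruction, every maximal minor of $M$ is a multiple of $\bar f$.
\item $\bar P_Q$ is a non-zero constant times the minor of $M$ on the forms and the $\xi$-columns of $Q$.
\item Suppose that the non-zero coefficients of the first form of type $\alpha$ are indeterminates used in no other type or form. If $f$ divides some $P_Q$ and $\bar f\neq0$, then $\bar f$ is homogeneous of degree $e_\alpha(f)$ in them.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose generic vectors $v_{g,1},\ldots,v_{g,t}\in\mathbb C^n$ for each colour $g$. By the rank hypothesis, for any set of at most $\Delta+1$ colours the corresponding vectors $Hv_{g,a}$, together with $b$, are linearly independent. Extend $v_{g,1},\ldots,v_{g,t}$ to a basis of $\mathbb C^n$. Let $\xi_i^1,\ldots,\xi_i^n$ be the coordinates of $x_i$ in the basis of its colour.

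Fix a type $\alpha$, and let $g_\sigma$ be the colour in its slot $\sigma$. For $l>t$, take row $l$ of $Y_\alpha$ to be zero and row $l$ of $X_\alpha$ to be the coordinate $\xi^l$. For $l\le t$, let $w$ be the coefficients of the $l$th form, and take row $l$ of $X_\alpha$ to be $\sum_{a\le t}w_{0,a}\xi^a$. Using fixed dual vectors, take row $l$ of $Y_\alpha$ to be a linear function of $w$ with the values
\[
0\ \text{ on }Hv_{g_0,a},\qquad -w_{\sigma,a}\ \text{ on }Hv_{g_\sigma,a}\ \ (\sigma\ge1),\qquad -w_*\ \text{ on }b,
\]
for all $a\le t$. In the new coordinates, with the rows and coordinates of index greater than $t$ placed last, $\mathcal P$ becomes
\[
\begin{bmatrix}M&*\\0&I\end{bmatrix}.
\]
The change of coordinates is constant and acts within each node, so properties 1 and 2 follow. Property 3 follows from Lemma \ref{semi}, because the first row of $[X_\alpha\ Y_\alpha]$ is linear in the coefficients of the first form.
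\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\mathcal G$, $R$, $\theta$ and $L$ be as in Section 3.
\begin{enumerate}
\item If the entries of $C$ take at most $q$ distinct values, then for all $n$, $H$ and $B$,
\[
\kappa\ \ge\ \frac{\theta}{2n\,(2qL)^{\Delta+1}} .
\]
\item Let $0<\varepsilon\le1$ and $\gamma_\Delta=32(4\Delta+4)^{2\Delta+2}$. There is a type map, depending only on $\mathcal G$, $R$ and $\varepsilon$, with
\[
k\ \le\ \gamma_\Delta\min\big\{L^{(\Delta+3)/\varepsilon}\,\theta^{1+\varepsilon},\ 2^{(\Delta+3)L}\,\theta\big\}
\]
types and the following property. For every $C$ with digraph $\mathcal G$, every $H$ of rank at least $3\Delta+4$ and every $B\ne0$, the system \eqref{sys} is controllable for almost every library.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(Necessary part)} Suppose that \eqref{sys} is controllable with $k$ types. Call two clusters \emph{alike} if a bijection between them preserves the types and the entries of $C$ within the cluster. We claim that any family $\mathcal F$ of pairwise disjoint alike clusters can be entered by $n$ routes.

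The principal submatrices $F_Q$, $Q\in\mathcal F$, are similar, so they have a common eigenvalue $\mu$. By Lemma \ref{pbh}, the rows of $\mu I-F$ belonging to $W$ are independent. Choose a non-singular square submatrix containing all these rows. For each $Q\in\mathcal F$, multiply the entries with row in $Q$ and column outside $Q$ by an indeterminate $t_Q$. The determinant is a non-zero polynomial. It vanishes at $t_Q=0$, because $\mu I-F_Q$ is singular, and so it is divisible by $\prod_Qt_Q$.

Hence some non-zero term of the determinant uses, for every $Q\in\mathcal F$, an entry with row in $Q$ and column outside $Q$. Replace each entry of this term by the pair of nodes to which its row and column belong. This gives a bipartite multigraph between $W$ and $V$, with degrees $n$ on the first side and at most $n$ on the second. Lemma \ref{bip}(1) splits it into $n$ routes, which proves the claim.

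Now consider the clusters of exactly $s\le L$ nodes. Once the nodes of a cluster are numbered, each is described by its type, its diagonal weight, and at most $\Delta$ pairs consisting of an in-neighbour and a weight. So there are at most $(kq^{\Delta+1}s^\Delta)^s$ classes of alike clusters. A node lies in at most $2^{\Delta s}$ clusters of size $s$: search from that node, recording at each step which out-neighbours belong to the cluster. Each class therefore splits greedily into at most $s2^{\Delta s}\le2^{(\Delta+1)s}$ families of disjoint clusters. With $\lambda=k(2qL)^{\Delta+1}\ge2$, the claim gives
\[
\nu_s\le n(\lambda+\cdots+\lambda^s)\le(2n\lambda)^s\qquad(s\le L).
\]
If $\theta>2$, then $\theta^s=\nu_s\le N$ for some $s$. This $s$ is at most the largest size of a cluster, since $\nu_s$ is constant from that size on. So $s\le L$ and $\theta\le2n\lambda$. The last inequality also holds if $\theta=2$. This proves part 1.

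\medskip
\textbf{(Sufficiency part)} We give the construction for $0\le\varepsilon\le1$. The value $\varepsilon=0$ yields the second term of the minimum. Fix an alphabet of $K=\lceil\theta^{1+\varepsilon}\rceil$ letters, and fix a spanning forest of out-trees rooted at the drivers.

\emph{Step 1: large blocks.} Suppose there is a cluster with more than $L$ nodes. Inside it, start from one node and repeatedly add an ear, that is, a directed path or cycle that leaves the current set and returns to it through at least one new node. Stop as soon as there are more than $L$ nodes. The result is a \emph{large block} $\Gamma$. It consists of a strongly connected \emph{core} of at most $L$ nodes and one last ear. Its arcs are those within the core and those of the ear. Remove its nodes, and repeat while the remaining nodes contain a cluster with more than $L$ nodes.

If there is a large block, then $L=\lceil\log_\theta N\rceil$, so $K^L\ge N$. Assign distinct words of length $L$ to the large blocks. In each block, give the \emph{positions} $1,\ldots,L$ to $L$ nodes that include the whole core. The node in position $p$ receives the $p$th letter of the word. The other nodes of the block, and all drivers, receive position $0$ and a fixed letter.

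\emph{Step 2: small blocks.} The strong components of the digraph induced on the remaining nodes of $W$ are the \emph{small blocks}. Each has at most $L$ nodes. Put $s_1=1$ and $s_{h+1}=\lfloor(1+\varepsilon)s_h\rfloor+1$, and let $J$ be the number of $h$ with $s_h\le L$. Then $J\le L$, and $J\le1+\varepsilon^{-1}\log_2L$ if $\varepsilon>0$. \emph{Group $h$} consists of the small blocks $Q$ with $s_h\le|Q|<s_{h+1}$.

Fix $h$. There are $\nu\le\theta^{(1+\varepsilon)s_h}\le K^{s_h}$ routes that together enter all blocks of group $h$. Their sum is a bipartite multigraph between $W$ and $V$, with degrees $\nu$ on the first side and at most $\nu$ on the second. For each block $Q$ of the group, set aside one edge $(i_Q,j_Q)$ with $i_Q\in Q$ and $j_Q\notin Q$. Apply Lemma \ref{bip}(2) to the remaining edges, and call the resulting forest $T_h$.

Restore the edges set aside. By Lemma \ref{bip}(1), the new multigraph splits into $\nu$ matchings, each covering $W$. Let $\id(Q)$ be the index of the matching that contains the edge set aside for $Q$. We record the property that will be used.
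\begin{quote}
$(*)$ Matching number $l$ pairs $i_Q$ with $j_Q$ whenever $\id(Q)=l$, and it covers every other node of $W$ by an edge of $T_h$.
\end{quote}
Encode the $\nu$ indices by words of length $L$ that already differ in their first $s_h$ letters. Give the nodes of $Q$ the positions $1,\ldots,|Q|$, with $i_Q$ in position $1$. The node in position $p$ receives the $p$th letter of the word of $\id(Q)$. Also choose in $Q$ a spanning out-tree and a spanning in-tree, both rooted at $i_Q$.

\emph{Step 3: the types.} The type of a node $i$ consists of:
\begin{itemize}
\item its basic label, position and letter;
\item whether it is a driver, lies in a large block, or lies in group $h$, with the value of $h$;
\item for each $h\le J$, the set of slots of the nodes $j$ with $(i,j)\in T_h$;
\item three more sets of slots, empty where they do not apply. The first gives its parent in the spanning forest. The second gives its incoming arcs in its large block, or in the in-tree of its small block. The third gives its parent in the out-tree of its small block, or gives $j_Q$ if $i=i_Q$.
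\end{itemize}
The number of types is at most
\begin{multline*}
2(\Delta+1)^{2\Delta+2}(L+1)K(J+2)\,2^{(\Delta+1)(J+3)}\\
\le16\cdot8^{\Delta+1}(\Delta+1)^{2\Delta+2}\,L\,2^{(\Delta+2)J}\theta^{1+\varepsilon}.
\end{multline*}
The two bounds on $J$ give the two bounds on $k$.

Now fix $C$, $H$ and $B$ as in the statement. Lemma \ref{pattern} applies with up to three channels, whose unknowns we write as $\xi_i,\eta_i,\zeta_i$. The coefficients of all patterns below are determined by the types. By Lemma \ref{generic}, it suffices to assume that $f$ is an obstruction and reach a contradiction.

\emph{Step 4: $f$ involves no type of a driver.} Use one channel. Give a driver $i$ of type $\alpha$ the form $w_\alpha\xi_i+w'_\alpha u_i$, with indeterminate coefficients. Give every other node the form $\xi_i$. Up to sign, $\prod_{i\in R}w_{\tau(i)}$ and $\prod_{i\in R}w'_{\tau(i)}$ are maximal minors of $M$. They are coprime, so $\bar f$ is a non-zero constant. By Lemma \ref{pattern}(3), $e_\alpha(f)=0$ for these types.

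\emph{Step 5: $f$ involves no type of a large block.} Use two channels. The second form is $\eta_i-u_i$ at a driver. At any other node it is $\eta_i-c_{ij}\eta_j$, where $j$ is the parent of $i$ in the spanning forest. The first form is $\xi_i$ outside the large blocks. At a node $i$ of type $\alpha$ in a large block $\Gamma$, it is
\[
w_{\alpha,0}\,\xi_i+\sum_{j\to i\text{ in }\Gamma}c_{ij}\,w_{\alpha,\sigma_i(j)}\,\xi_j ,
\]
with the extra term $w'_\alpha\eta_i$ if $i$ has position $1$. All the $w$ and $w'$ are indeterminates. Let $p_\Gamma$ be the minor on the first forms and the $\xi$-columns of $\Gamma$.

We claim that $p_\Gamma$ is irreducible. Let $S$ be the core, and let $w^*$ be the indeterminate of the arc by which the ear returns to $S$. A non-zero term of the determinant uses either all arcs of the ear or none. Hence
\[
p_\Gamma=m_0\,p_S+\rho\,w^*m_1\,p'_S ,
\]
where $\rho\neq0$ is a constant, $p_S$ is the determinant of the core, and $p'_S$ is one of its cofactors. The monomials $m_0$ and $m_1$ are the products of the diagonal and of the off-diagonal indeterminates in the rows of $\Gamma\setminus S$. They have no indeterminate in common.

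The type of each core node occurs only once in $\Gamma$. So $w^*$ occurs only where it is displayed, and $m_0,m_1$ share no indeterminate with $p_S,p'_S$. By Lemma \ref{frob}, $p_S$ is irreducible, and $p'_S$ is non-zero and of smaller degree. Thus $p_\Gamma$ has degree one in $w^*$ with coprime coefficients, which proves the claim. Different large blocks have different words, so their polynomials involve different sets of types and are not proportional.

The maximal minor on all $\xi$- and $\eta$-columns is $\pm\prod_\Gamma p_\Gamma$. Suppose that $\bar f$ is not constant. Then some $p_\Gamma$ divides $\bar f$, and hence every maximal minor of $M$. Let $i$ be the node of $\Gamma$ in position $1$, and let $r$ be the driver at the root of its tree. Replace the column $\xi_i$ by the column $u_r$. After the $\eta$'s are eliminated, this maximal minor is a non-zero constant times
\[
w'_{\tau(i)}\;p_{\Gamma-i}\prod_{\Gamma'\ne\Gamma}p_{\Gamma'} ,
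\]
where $p_{\Gamma-i}$ is the principal cofactor at $i$. That cofactor is non-zero, since it contains the product of its diagonal entries, and it has smaller degree than $p_\Gamma$. So $p_\Gamma$ divides none of the factors, a contradiction. Therefore $\bar f$ is a non-zero constant, and $e_\alpha(f)=0$ for the types of the large blocks.

\emph{Step 6: $f$ is the determinant of a small block.} Set $X_\alpha=I$ and $Y_\alpha=0$ for the types excluded in Steps 4 and 5. This does not change $f$. By block triangularity it turns the maximal minor $P_V$ into $\prod_QP_Q$, taken over the small blocks.

Each such $P_Q$ is irreducible. To see this, use the pattern with one channel in which all coefficients are distinct indeterminates. The nodes of $Q$ have distinct types, so $\bar P_Q$ is irreducible by Lemmas \ref{frob} and \ref{pattern}(2). In any factorization of $P_Q$, one factor therefore becomes a non-zero constant. By Lemma \ref{pattern}(3) that factor is itself constant. It follows that $f$ is proportional to $P_{Q_0}$ for some small block $Q_0$.

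\emph{Step 7: a zero of $P_{Q_0}$ at which the rank is full.} Let $Q_0$ lie in group $h$, and put $l=\id(Q_0)$. For $i\in W$ let
\[
\ell_i=\sum_{j:\,(i,j)\in T_h}\hat c_{ij}\,\xi_j .
\]
Let $y$ be a real number. For a node $i$ of group $h$ in position $p$, put $z_i=0$ if its letter is the $p$th letter of the word of $l$, and $z_i=y^p$ otherwise.

Use three channels. A driver has the forms $u_i,\eta_i,\zeta_i$. A node of $W$ outside group $h$ has the forms $\ell_i,\eta_i,\zeta_i$. A node $i$ in a block $Q$ of group $h$ has the following forms.
\begin{itemize}
\item The first is $c_{ij_Q}\xi_{j_Q}+\zeta_i$ if $i=i_Q$, and $\ell_i$ otherwise.
\item The second is $\eta_i-\ell_i$ if $i=i_Q$. Otherwise it is $\eta_i-c_{ij}\eta_j$, where $j$ is the parent of $i$ in the out-tree of $Q$.
\item The third is $\zeta_i-z_i\eta_i-\sum_jc_{ij}\zeta_j$, summed over the arcs $j\to i$ of the in-tree of $Q$.
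\end{itemize}
Thus the second channel spreads $\ell_{i_Q}$ through $Q$, and the third collects it from the nodes whose letters disagree with the word of $l$.

In a suitable order, the second and third forms are unitriangular in $\eta$ and $\zeta$. Eliminate these unknowns by row operations within each block. The first form of $i_Q$ becomes
\begin{equation}\label{switch}
c_{i_Qj_Q}\,\xi_{j_Q}+\varphi_Q(y)\,\ell_{i_Q},\qquad \varphi_Q(y)=\sum_{i\in Q}\rho_i z_i .
\end{equation}
Here $\rho_i\ne0$ is the product of the weights from $i_Q$ to $i$ along the out-tree and back along the in-tree. If $\id(Q)=l$, then $\varphi_Q=0$. Otherwise some letter of $Q$ disagrees with the word of $l$, because $|Q|\ge s_h$. Distinct positions give distinct positive powers of $y$, so in that case $|\varphi_Q(y)|\to\infty$ as $y\to\infty$.

For $Q=Q_0$, the form \eqref{switch} vanishes on the columns of $Q_0$, since $j_{Q_0}\notin Q_0$. By Lemma \ref{pattern}(2), $\bar f=0$. By Lemma \ref{pattern}(1), $M$ has full row rank for no value of $y$.

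On the other hand, divide \eqref{switch} by $\varphi_Q(y)$ whenever $\id(Q)\ne l$, and let $y\to\infty$. The first forms of the nodes of $W$ tend to $c_{i_Qj_Q}\xi_{j_Q}$ at the nodes $i_Q$ with $\id(Q)=l$, and to $\ell_i$ at all other nodes. The support of this limit matrix is a subgraph of $T_h$ with some rows attached as leaves, so it is a forest. By $(*)$ it has a matching covering all rows, and by Lemma \ref{bip}(3) the limit matrix has full row rank. The first forms of the drivers are the separate unknowns $u_i$. Hence $M$ has full row rank for large $y$. This contradiction proves part 2.
\end{proof}

Since $L\le\lceil\log_\theta N\rceil$, the two parts combine as follows.

\begin{corollary}\label{order}
Fix $\Delta$, $q$ and $n$. Consider any family of networks as in Section 3 in which the entries of $C$ take at most $q$ values, $\rank H\ge3\Delta+4$ and $B\ne0$.
\begin{enumerate}
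\item If the clusters have bounded size, or if $\theta\ge N^\delta$ for a fixed $\delta>0$, then $\kappa=\Theta(\theta)$.
\item $\kappa=(\log N)^{O(1)}$ if and only if $\theta=(\log N)^{O(1)}$.
\item If $N\to\infty$ and $\log\theta/\log\log N\to\infty$, then $\kappa=\theta^{1+o(1)}$.
\end{enumerate}
\end{corollary}

The next examples show that clusters of every size matter in \eqref{theta}.

\begin{example}\label{cycles}\rm
Take a complete binary out-tree of depth $h\ge1$ whose root is the only driver. Fix $s\ge2$, and place each tree node on its own directed $s$-cycle by adding $s-1$ nodes. Then $N=s(2^{h+1}-1)$ and $\Delta=3$.
\begin{itemize}
\item One route, made of all the cycles with that of the root opened into a stem, enters every single node of $W$. By Lin's theorem, $(C,D)$ is controllable for generic weights. So identical scalar nodes suffice if the weights can be tuned.
\item A route enters at most one of the $2^h$ leaf cycles, while the $2^h$ paths from the root to the leaves enter all the undriven cycles. Thus $2^h\le\nu_s\le2^h+1$, and $\theta=\Theta(N^{1/s})$.
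\end{itemize}
With unit weights and any fixed $n$, a number of types of order at least $N^{1/s}$ is therefore necessary. That order is attained whenever $\rank H\ge13$ and $B\ne0$. The example also shows that part 1 of Theorem \ref{main} needs a restriction on the weights.
\end{example}

\begin{example}\rm
Take $s=h\ge2$ in Example \ref{cycles}. Then $\theta\le3$. If $\rank H\ge13$ and $B\ne0$, one driver and $(\log N)^{O(1)}$ types suffice for all weights, although the number of isomorphic sink components is of order $N/\log N$.
\end{example}

\begin{remark}\rm
Almost every library works in part 2 of Theorem \ref{main}. Its matrices can therefore be taken arbitrarily close to any prescribed nominal state matrix.
\end{remark}

\subsection{Controllability in Special Network Topologies}

When the undriven nodes carry no cycle, $\theta$ is a classical quantity.

\begin{theorem}\label{acyclic}
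Suppose there is one driver and $W$ induces an acyclic digraph. Let $\omega$ be the largest number of nodes of $W$ no two of which are joined by a directed path within $W$. If the entries of $C$ take at most $q$ values, then $\kappa\ge\omega/(2n(2q)^{\Delta+1})$. If $\rank H\ge3\Delta+4$ and $B\ne0$, then $\kappa\le2^{\Delta+4}\gamma_\Delta\,\omega$ for all weights.
\end{theorem}
\begin{proof}
All clusters are single nodes, so $L=1$. A route is a single path from the driver, and every chain in the reachability order on $W$ lies on such a path. By Dilworth's theorem \cite{schrijver}, the least number of chains covering $W$ is $\omega$. Hence $\theta=\max\{2,\omega\}$, and Theorem \ref{main} applies.
\end{proof}

\begin{example}\rm
Glue a binary out-tree and a binary in-tree, both of depth $h\ge1$, along their leaves. Add an arc from the sink to the source, and drive the source. This digraph is strongly connected, with $\Delta=2$, $N=3\cdot2^h-2$ and $\omega=2^h$. With unit weights and fixed $n$, the number of types must be proportional to $N$.
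\end{example}

Thus strong connectivity and bounded degree do not keep the number of types bounded. The following condition does.

\begin{theorem}\label{walk}
Suppose that a directed walk starts at a driver and visits every node at least once and at most $t$ times. Then there is a type map with at most $2(\Delta+1)^{2\Delta+2}(t\Delta+2)^t$ types and the following property. For every $C$ with digraph $\mathcal G$, every $H$ with $\rank H>t(\Delta+1)$ and every $B\ne0$, the system \eqref{sys} is controllable for almost every library.
\end{theorem}
\begin{proof}
The type of $i$ consists of its basic label and one record for each $a\le t$. The record says that there is no $a$th visit to $i$, or that this visit starts the walk, or that it follows the $a'$th visit to the in-neighbour $j$ in a specified slot. Each record has at most $t\Delta+2$ values.

Use $t$ channels. In the three cases, let the $a$th form at a node $i$ of type $\alpha$ be
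\[
\xi_i^a,\qquad w_{\alpha a}\xi_i^a+w'_{\alpha a}u_i,\qquad w_{\alpha a}\xi_i^a+w'_{\alpha a}c_{ij}\xi_j^{a'},
\]
respectively, with indeterminate coefficients. Order the forms along the walk. Apart from zero columns, $M$ is then the direct sum of an identity matrix and a bidiagonal matrix with one more column than rows. Omitting the first column of the latter gives a monomial in the $w$. Omitting its last column gives a non-zero multiple of a monomial in the $w'$.

So $\bar f$ is a non-zero constant for any obstruction $f$. Every node is visited, so Lemma \ref{pattern}(3) gives $e_\alpha(f)=0$ for all $\alpha$. Then $f$ is constant, which is impossible. Lemma \ref{generic} completes the proof.
\end{proof}

For an integer $\beta\ge1$, call a digraph \emph{$\beta$-balanced} if every set of nodes has at most $\beta$ times as many entering arcs as leaving arcs. The case $\beta=1$ is that of Eulerian digraphs, in which each node has equal in-degree and out-degree. It includes all regular digraphs and all undirected graphs.

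\begin{corollary}
Fix $\Delta$, $\beta$, a matrix $H$ with $\rank H>\beta\Delta(\Delta+1)$, and $B\ne0$. There is a number $k$, depending only on $\Delta$ and $\beta$, such that almost every library of $k$ matrices has the following property. Every weakly connected $\beta$-balanced network with $N\ge2$, degrees at most $\Delta$, rational weights and any one prescribed driver is made controllable by some placement of these matrices at its nodes.
\end{corollary}
\begin{proof}
Hoffman's theorem \cite{schrijver} gives an integer circulation between integer lower and upper bounds, provided that for every set of nodes the lower bounds on the entering arcs sum to at most the upper bounds on the leaving arcs. Hence there is an integer circulation with values between $1$ and $\beta$ on all arcs. Take these values as multiplicities, follow an Euler circuit from the driver, and omit its last step. Theorem \ref{walk} then applies with $t=\beta\Delta$. There are countably many networks as in the statement, and each excludes a set of libraries of measure zero.
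\end{proof}

\section{Conclusion and future work}

Consider directed networks with bounded degree, bounded node dimension, boundedly many weight values, a non-zero input matrix and coupling of rank at least $3\Delta+4$. For these networks the invariant $\theta$ determines the least number of node types up to a factor $\theta^\varepsilon$ and a power of $\log N$, and up to a constant factor in the cases of Corollary \ref{order}(1). For balanced networks with coupling of sufficiently large rank, one finite library serves networks of every size.

Several questions remain. Our upper bounds do not cover coupling of small rank, and in particular do not cover scalar nodes. The factor $\theta^\varepsilon$ arises because blocks of different sizes share a forest only when they are grouped together, and we do not know whether it can be removed. The dependence on $\Delta$ is large and has not been optimized. Finally, the results concern exact controllability and give no bound on the control energy.

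\end{document}
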